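\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\newcommand{\Dcan}{D^{\mathrm{can}}}
\newcommand{\Dval}{D^{\mathrm{val}}}
\newcommand{\KP}{\mathit{KP}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{On Bernoulliness relative to an integer-valued statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk expressed the Bernoulliness deficiency of a finite binary sequence through
conditional complexities, to within an additive constant, using a partition of
the possible numbers of 1s. We replace the number of 1s by an arbitrary
statistic mapping a finite set to $\Z^d$, replace the Bernoulli measures by the
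exponential family that it generates, and find the worst-case accuracy of the
best formula based on a computable partition and computable weights.
For $d=1$ it is $O(1)$. For $d=2$ it is $\log\log n+O(1)$, where $n$ bounds the
ranges of the coordinates and the logarithm of the number of outcomes.
For every $d\ge3$ it is $\frac12\log N+O(1)$, where $N$ bounds the number of
values of the statistic. If the number of outcomes with a given value is a
log-concave function of that value, Vovk's formula, with uniform distributions
on the cells, holds in every dimension to within $O(d)$.
Earlier work and proofs are in the appendices.
\end{abstract}

This note determines how far Vovk's description of Bernoulli sequences
\cite{V86} extends when the number of 1s is replaced by another statistic.
Theorem~1 of \cite{V86} reduces the Bernoulliness deficiency of a sequence of
length $n$ with $k$ 1s to the binomiality deficiency of $k$, and Theorem~2 of
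\cite{V86} evaluates the latter:
\begin{equation}\label{eq:vovk}
  D^{\mathrm{binom}}_n(k)=\log|\A(k)|-\KP(k\mid n,\A(k))+O(1).
\end{equation}
Here $\A$ is a partition of $\{0,\dots,n\}$ that is uniform on the arcsine
scale, and $\A(k)$ is its cell containing $k$. The reduction carries over to all
statistics by a standard argument. What becomes of \eqref{eq:vovk} depends on
the dimension of the statistic. This is the subject of our main results,
Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\paragraph{1.}
We write $\log$ for the binary logarithm and $\KP$ for prefix complexity
(see \cite{SUV}). A \emph{statistic of dimension $d$} is a function
$t:\Omega\to\Z^d$, where $\Omega$ is a nonempty finite set of binary strings.
It is a finite object, specified by its table. Put
\[
  Y=t(\Omega),\qquad N=|Y|,\qquad h(k)=|t^{-1}(k)|.
\]
The \emph{size} of $t$ is the least integer $n\ge4$ such that $|\Omega|\le2^n$
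and the values of each coordinate of $t$ lie in an interval of length $n$.

For $\theta\in\R^d$, the \emph{canonical measure} $G_\theta$ on $\Omega$ and its
image $P_\theta$ on $Y$ are
\[
  G_\theta(x)=\frac{2^{\theta\cdot t(x)}}{Z(\theta)},\qquad
  P_\theta(k)=\frac{h(k)2^{\theta\cdot k}}{Z(\theta)},
\]
where $Z(\theta)$ is the normalizing constant. When $t$ counts the 1s in
$x\in\{0,1\}^n$, these are the Bernoulli and binomial measures with $0<p<1$.
Other examples are the Ising model on any finite graph, without an external
field ($d=1$) or with one ($d=2$), and random graphs weighted by their numbers
of edges and triangles ($d=2$).

\paragraph{2.}
A \emph{test for outcomes} is a nonnegative function $T(x\mid t)$, lower
semicomputable in $(x,t)$, whose mean under $G_\theta$ is at most 1 for all $t$
and $\theta$. \emph{Tests for values} $T(k\mid t)$ are defined in the same way
using $P_\theta$.

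\begin{lemma}\label{lem:universal}
Among the tests of either kind there is one that is largest to within a constant
factor and whose values are integer powers of $2$.
\end{lemma}

Fix such tests and denote their logarithms by $\Dcan(x)$ and $\Dval(k)$,
suppressing $t$. Constants in $O(\cdot)$ never depend on $t$, and so not on $d$.
Along a computable sequence of statistics $t_n$ defined on $\{0,1\}^n$, the
condition $t_n$ in a complexity can be replaced by $n$.

For the number of 1s, $\Dcan$ and $\Dval$ agree to within $O(1)$ with the
Bernoulliness and binomiality deficiencies, which \cite{V86} defines as infima
over $p\in[0,1]$. Indeed, these infima are lower semicomputable by compactness,
and a test for the whole class is a test for each $p$ (cf.\ \cite{BGHRS}).

\begin{theorem}\label{thm:chain}
For every statistic $t$, every $x\in\Omega$, and $k=t(x)$,
\[
  \Dcan(x)=\bigl[\log h(k)-\KP(x\mid t,k,\Dval(k))\bigr]+\Dval(k)+O(1).
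\]
\end{theorem}

The bracket measures how untypical $x$ is among the outcomes sharing its value
of $t$. It remains to express $\Dval$ through complexity.

\paragraph{3.}
A \emph{partition formula} for a class of statistics is an algorithm that, given
$t$ in the class, outputs a partition $\A$ of $Y$ and positive weights $q(k)$,
$k\in Y$. Its value at $k$ is
\begin{equation}\label{eq:delta}
  \delta(k)=-\log q(k)-\KP(k\mid t,\A(k)).
\end{equation}
We take the weights to be algebraic numbers; computable real weights can be
rounded at the cost of one bit. Formula \eqref{eq:vovk} has $q(k)=1/|\A(k)|$.
A formula has \emph{accuracy} $\Delta=\Delta(t)$ if, for all $t$ in the class
and all $k\in Y$,
\[
  \Dval(k)-O(1)\le\delta(k)\le\Dval(k)+\Delta+O(1).
\]

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(a)]
The statistics of dimension $1$ have a partition formula of accuracy $0$.
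Its cells are intervals of $Y$, and each cell $A$ has a parameter $\theta_A$,
computable from $t$ and $A$, such that
\[
  \Dval(k)=-\log P_{\theta_A}(k\mid A)-\KP(k\mid t,A)+O(1),\qquad k\in A.
\]
\item[(b)]
The statistics of dimension $2$ have a partition formula of accuracy
$\log\log n$, where $n$ is the size of the statistic.
\item[(c)]
The class of all statistics has a partition formula of accuracy $\frac12\log N$.
\end{itemize}
\end{theorem}

Nothing is assumed about $h$: the measures $P_\theta$ may have many modes and
need not resemble Gaussian ones.

One can also partition $\Omega$ itself and use the analogue of
\eqref{eq:delta} to approximate $\Dcan$. We then speak of a \emph{formula for
outcomes}.

\begin{corollary}
The accuracies in Theorem~\ref{thm:upper} are also attained by formulas for
outcomes. In particular, if $d=1$ and $A=\A(t(x))$,
\[
  \Dcan(x)=-\log G_{\theta_A}(x)-\KP(x\mid t,A)+O(1).
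\]
\end{corollary}

The bounds in (b) and (c) are optimal to within additive constants. Define the
\emph{spread} of a formula at $t$ as
$\max_k(\delta(k)-\Dval(k))-\min_k(\delta(k)-\Dval(k))$, and similarly for
outcomes. A formula of accuracy $\Delta$ has spread at most $\Delta+O(1)$.

\begin{theorem}\label{thm:lower}
There are computable sequences of statistics
$t_n:\{0,1\}^n\to\{0,\dots,n\}^2$ and $t'_n:\{0,1\}^n\to\{0,\dots,n\}^3$,
defined for all large $n$, with the following properties.
\begin{itemize}
\item[(a)]
Every partition formula for $(t_n)$ has spread at least $\log\log n-O(1)$.
\item[(b)]
The number $N$ of values of $t'_n$ has order $\sqrt{n/\log n}$, and every
partition formula for $(t'_n)$ has spread at least $\frac12\log N-O(1)$.
\end{itemize}
The same bounds hold for formulas for outcomes. The terms $O(1)$ may depend on
the formula.
\end{theorem}

Adding zero coordinates extends (b) to every $d\ge3$. Thus three dimensions are
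already as bad, in terms of $N$, as any number of them. These losses disappear
in every fixed dimension under one assumption on $h$. Call $t$
\emph{log-concave} if there is a convex $V:\R^d\to(-\infty,\infty]$ such that
$h=e^{-V}$ on all of $\Z^d$ (with $h=0$ outside $Y$).

\begin{theorem}\label{thm:concave}
Given a log-concave statistic $t$ of dimension $d$, one can compute a partition
$\A$ of $Y$ such that, for all $k\in Y$,
\[
  \Dval(k)=\log|\A(k)|-\KP(k\mid t,\A(k))+O(d).
\]
\end{theorem}

For the number of 1s this is \eqref{eq:vovk}, with the cells of a general
construction in place of the arcsine ones. The theorem also covers the number of
inversions of a permutation and the vector of letter counts in a word of a given
length.

\appendix
\section{Historical background}

Kolmogorov \cite{K68} and Martin-L\"of \cite{ML} called a binary sequence
Bernoulli when it is typical among the sequences with the same length and number
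of 1s. Randomness with respect to a class of measures goes back to Levin
\cite{Levin}; see \cite{BGHRS} for a modern account. Vovk \cite{V86} found the
exact relation between the two notions. His proofs rest on a chain rule from
\cite{VV} and on estimates for the Bernoulli model from \cite{V97}.

The first theorem of \cite{V86} has since been generalized. A version for IID
observations that need not be binary is stated in \cite[Theorem~3]{VGS}.
A version without algorithms, covering sufficient statistics in general, is
\cite[Theorem~14]{V19}. The second theorem reappears, for the binomial family,
as \cite[Theorem~18]{V19}, and that paper ends by asking whether it extends to
other models.

The closest later work appears to be that of Potapov and Kalnishkan \cite{PK}.
They use an estimator with values in a net to combine tests for individual
distributions into a test for a class, losing a constant factor. Their examples
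include uniform, Gaussian, and Cauchy families with one parameter. The largest
gap between IID and exchangeability probabilities over a finite alphabet is
computed in \cite{V25}. Growth-optimal tests for canonical and microcanonical
models are compared in \cite{GGG}.

\section{This note}

Theorem~\ref{thm:chain} is a routine extension of the results just mentioned.
Its proof is the Levin--G\'acs argument for symmetry of information
(see \cite{SUV}). The contribution of this note is
Theorems~\ref{thm:upper}--\ref{thm:concave}, which answer the question in
\cite{V19} for full canonical families on finite sets. Curved subfamilies are
not treated, and we do not claim that $O(d)$ in Theorem~\ref{thm:concave} is
optimal. The proofs compare two norms without reference to algorithms, so they
also give statements in the language of \cite{V19}.

The plan of attaching one measure to each cell comes from \cite{V86,V97}.
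The proof of Theorem~\ref{thm:upper}(c) uses the variational argument behind
Lozanovskii's factorization theorem \cite{Loz}. The proof of
Theorem~\ref{thm:concave} adapts to functions the covering by Macbeath regions
of Ewald, Larman, and Rogers \cite{ELR}, and inequality \eqref{eq:MP} in it is a
functional form of an inequality of Milman and Pajor \cite{MP}.

\section{Proofs}

For a nonnegative function $f$ on $Y$ put
$\|f\|=\sup_\theta\sum_kP_\theta(k)f(k)$, and similarly on $\Omega$ with
$G_\theta$. The condition $\|f\|\le r$ says that a polynomial inequality in the
variables $2^{\theta_i}$ holds on the positive orthant. We will use Tarski's
theorem that first-order statements about the ordered field $\R$, with algebraic
coefficients, are decidable \cite{Tarski}. We will also use the coding theorem
\cite{SUV}: $2^{-\KP(x\mid y)}$ is largest, to within a constant factor, among
the lower semicomputable $\mu(x\mid y)\ge0$ with $\sum_x\mu(x\mid y)\le1$ for
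all $y$.

\subsection*{Proof of Lemma~\ref{lem:universal} and Theorem~\ref{thm:chain}}

Enumerate all nonnegative lower semicomputable functions, accepting a rational
approximation $f$ at a given $t$ only if $\|f\|\le1$. This lists all tests.
Their mixture $u$ with weights $2^{-1},2^{-2},\dots$ is a largest test. Replace
$u$ by the greatest integer power of 2 strictly below it, which preserves lower
semicomputability. This proves the lemma.

With $k=t(x)$ and $m$ ranging over the integers, the function
\[
  T(x\mid t)=h(k)\sum_{m\le\Dval(k)}2^{m-1-\KP(x\mid t,k,m)}
\]
is lower semicomputable, and its average over $t^{-1}(k)$ is at most
$2^{\Dval(k)}$. Hence it is a test, and its term with $m=\Dval(k)$ gives the
inequality $\ge$ in the theorem.

Conversely, the average of $2^{\Dcan}$ over $t^{-1}(k)$ is a test for values,
and so is at most $2^{\Dval(k)+c}$ for an integer constant $c$. Given $(t,k,m)$,
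enumerate from below the numbers $2^{\Dcan(x)-m-c}/h(k)$, $x\in t^{-1}(k)$,
refusing any increase that takes their sum above 1. Nothing is refused when
$m=\Dval(k)$. The coding theorem now gives the inequality $\le$.
\qed

\subsection*{Reduction to a comparison of norms}

Given a partition $\A$ and weights $q$, put
$\|f\|_q=\max_{A\in\A}\sum_{k\in A}q(k)f(k)$. Let $\alpha$ and $\beta$ be the
least numbers such that
\[
  \|f\|_q\le\alpha\|f\|,\qquad\|f\|\le\beta\|f\|_q\qquad\text{for all }f\ge0.
\]
Maximizing over $f$ separately in each cell gives
\begin{equation}\label{eq:beta}
  \beta=\sup_\theta\sum_{A\in\A}\max_{k\in A}\frac{P_\theta(k)}{q(k)}.
\end{equation}
Let $\CC$ be the closed convex hull of the measures $P_\theta$. If on each cell
$A$ we have $q\le cQ_A$ for some $Q_A\in\CC$, then $\alpha\le c$.
Let $\Pi$ be the convex hull of $Y$. For each face $F$ of $\Pi$ we have
$P_\theta(\cdot\mid F)\in\CC$, as is seen by moving $\theta$ to infinity along a
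vector that exposes $F$.

\begin{lemma}\label{lem:norms}
For every partition formula, with constants depending on the formula,
\[
  \max_k(\Dval(k)-\delta(k))=\log\alpha+O(1),\quad
  \max_k(\delta(k)-\Dval(k))=\log\beta+O(1).
\]
In particular, its spread is $\log(\alpha\beta)+O(1)$. The same holds for
formulas for outcomes.
\end{lemma}

\begin{proof}
To within constant factors, $2^{\Dval}$ is the largest lower semicomputable
function with $\|f\|\le1$, and, by the coding theorem, $2^\delta$ is the largest
one with $\|f\|_q\le1$. (All auxiliary functions are set to 0 at those $t$ for
which the formula gives no output.) By Tarski's theorem we can compute $\alpha$
from $t$, and we can find a rational $f\ge0$ with $\|f\|\le1$ and
$\|f\|_q\ge\alpha/2$.

Since $\|2^{\Dval}/\alpha\|_q\le1$, we have $\Dval-\log\alpha\le\delta+O(1)$.
Since $f$ is a test,
$f\le C2^{\Dval}\le C2^{\max(\Dval-\delta)}2^\delta$, and applying
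$\|\cdot\|_q$ gives $\alpha/2\le C2^{\max(\Dval-\delta)}$. This proves the first
equality. Exchanging the two norms proves the second. The argument for outcomes
is identical.
\end{proof}

If a partition with real weights has $\alpha\le1$ and $\beta\le B$, rounding the
weights down gives one with rational weights, $\alpha\le1$, and $\beta\le2B$.
When $B$ is an integer computable from $t$, exhaustive search finds such a
partition and weights. So in parts (b) and (c) below it suffices to prove
existence.

\subsection*{Proof of Theorem~\ref{thm:upper}(a)}

The arcsine scale is replaced by quantiles.

\begin{lemma}\label{lem:quantile}
Let $Q_b(s)\propto g(s)2^{bs}$, $b\in\R$, be probability measures on a finite
set $S\subset\Z$, where $g>0$. There are a partition of $S$ into consecutive
intervals $A_1,\dots,A_J$ and numbers $b_1,\dots,b_J$ with the following
properties. Put $A_j^*=A_{j-1}\cup A_j\cup A_{j+1}$, where
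$A_0=A_{J+1}=\emptyset$. Then $Q_{b_j}(A_j)\ge\frac13$ and, for all $s\in A_j$,
\begin{equation}\label{eq:sides}
  Q_{b_j}\bigl(A_j^*\cap(-\infty,s]\bigr)\ge\tfrac16,\qquad
  Q_{b_j}\bigl(A_j^*\cap[s,\infty)\bigr)\ge\tfrac16.
\end{equation}
Consequently, for all $b$,
\begin{equation}\label{eq:18}
  \sum_j\max_{s\in A_j}\frac{Q_b(s)}{Q_{b_j}(s)}\le18.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $|S|>1$. Conditionally on any subset of $S$, the probability of a
proper nonempty initial segment of that subset decreases continuously from 1
to 0 as $b$ increases.

Let $A_1=\{\min S\}$ and choose $b_1$ with $Q_{b_1}(A_1)=\frac23$. Write
$L_j=A_1\cup\dots\cup A_j$. As long as $L_{j-1}\ne S$, choose $b_j$ with
$Q_{b_j}(L_{j-1})=\frac13$, and let $A_j$ be the shortest interval following
$L_{j-1}$ with $Q_{b_j}(A_j)\ge\frac13$. Since $Q_{b_j}(L_j)\ge\frac23$, the
$b_j$ increase. By construction,
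\[
  Q_{b_j}(A_j\mid L_j)\ge\tfrac12,\qquad
  Q_{b_j}(A_j\mid S\setminus L_{j-1})\ge\tfrac12,\qquad
  Q_{b_j}\bigl([\max A_j,\infty)\bigr)\ge\tfrac13.
\]
For $j>1$, monotonicity gives
$Q_{b_j}(A_{j-1})\ge\frac13Q_{b_{j-1}}(A_{j-1}\mid L_{j-1})\ge\frac16$.
This proves the first inequality in \eqref{eq:sides}, which is obvious for
$j=1$. For $j<J$, monotonicity gives
$Q_{b_j}(A_{j+1}\mid S\setminus L_j)\ge\frac12$. Hence
$\{\max A_j\}\cup A_{j+1}$ carries at least half of the $Q_{b_j}$-probability of
$[\max A_j,\infty)$, and this is also true for $j=J$. The second inequality
follows.

The ratio $Q_b/Q_{b_j}$ is monotone, so on one of the two sets in
\eqref{eq:sides} it is at least its value at $s$. Therefore
$Q_b(s)/Q_{b_j}(s)\le6Q_b(A_j^*)$. Each point lies in at most three of the
$A_j^*$, which gives \eqref{eq:18}.
\end{proof}

Apply the lemma with $g=h$, and put $\theta_{A_j}=b_j$ and
$q=P_{b_j}(\cdot\mid A_j)$ on $A_j$. There $P_{b_j}\le q\le3P_{b_j}$, so
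$\alpha\le3$ and $\beta\le18$. The construction is effective because the numbers
$2^{b_j}$ are algebraic. It remains to apply Lemma~\ref{lem:norms}.
\qed

\subsection*{Proof of Theorem~\ref{thm:upper}(b)}

On each cell $q$ will coincide with a member of $\CC$, so that $\alpha\le1$.
We must make the sum in \eqref{eq:beta} at most $O(\log n)$. We will sort the
values by the precision with which they determine $\theta_1$. There are
$O(\log n)$ precisions, and each will contribute $O(1)$.

\emph{The boundary.}
For a side $F$ of the polygon $\Pi$, the measures $P_\theta(\cdot\mid F)$ form a
family of the kind considered in Lemma~\ref{lem:quantile}. Use its cells, with
$q=Q_{b_j}$ on $A_j$, keeping each vertex in only one cell. By \eqref{eq:18},
these cells contribute at most $18P_\theta(F)$, and all sides together
contribute at most 36. If $\Pi$ is a point or a segment, the same argument with
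$F=\Pi$ completes the proof.

\emph{The interior cells.}
Let $k\in Y$ be interior to $\Pi$, and put $\ell_k(\theta)=\log P_\theta(k)$.
This function is concave, $\ell_k(0)\ge-n$, and
$|\partial\ell_k/\partial\theta_1|\le n$. Each side of $\Pi$ passes through
integer points and has an integer normal of length at most $2n$, so $\Pi$
contains the disc of radius $1/(2n)$ about $k$. Hence for each $\theta$ some
$y\in Y$ has $\theta\cdot(y-k)\ge|\theta|/(2n)$, and
\[
  \ell_k(\theta)\le\log\frac{P_\theta(k)}{P_\theta(y)}\le n-\frac{|\theta|}{2n}.
\]
Thus $\ell_k$ attains its maximum $\ell_k^*$, and the convex set
$\{\ell_k\ge\ell_k^*-1\}$ lies in the disc $|\theta|\le2n(2n+1)$. Its projection
to the first axis is a closed interval $I_k$ whose length satisfies
$2/n\le|I_k|\le9n^2$.

Let $w$ be the integer power of 2 with $3w\le|I_k|<6w$. Only $O(\log n)$ values
of $w$ occur. Choose $a\in w\Z$ in the closed middle third of $I_k$, so that
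\begin{equation}\label{eq:I}
  [a-w,a+w]\subseteq I_k\subseteq[a-4w,a+4w].
\end{equation}
Let $Y_{w,a}$ be the set of interior values that receive the label $(w,a)$.

For every real $a$, apply Lemma~\ref{lem:quantile} to the distributions of the
second coordinate $y_2$ under $P_{(a,b)}$, $b\in\R$. This gives the strips
$S_{a,j}=\{y\in Y:y_2\in A_j\}$, the wider strips
$S_{a,j}^*=\{y\in Y:y_2\in A_j^*\}$, and the parameters $v_{a,j}=(a,b_j)$.
Our cells are the nonempty sets $Y_{w,a}\cap S_{a,j}$, with $q=P_{v_{a,j}}$.
Taking empty maxima to be 0, the label $(w,a)$ contributes
\[
  \Sigma_{w,a}(\theta)=\sum_j\max_{k\in Y_{w,a}\cap S_{a,j}}
  \frac{P_\theta(k)}{P_{v_{a,j}}(k)}.
\]

\emph{A likelihood ratio inequality.}
Let $a\in\R$, $k\in S_{a,j}$, and $v=v_{a,j}$. Suppose that $\theta,u\in\R^2$
satisfy $\theta_1-a=\kappa(a-u_1)$ with $\kappa\ge0$, and put
$\rho=P_v(k)/P_u(k)$. We claim that
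\begin{equation}\label{eq:key}
  \frac{P_\theta(k)}{P_v(k)}\le12\,(12\rho)^\kappa P_\theta(S_{a,j}^*).
\end{equation}
Write $\theta-v=-\kappa(u-v)+(0,\gamma)$. The mean of $2^{(u-v)\cdot(y-k)}$ over
$y\sim P_v$ equals $\rho$. By \eqref{eq:sides} and Markov's inequality, the set
\[
  U=\bigl\{y\in S_{a,j}^*:\ \gamma(y_2-k_2)\ge0,\
  2^{(u-v)\cdot(y-k)}\le12\rho\bigr\}
\]
has $P_v(U)\ge\frac16-\frac1{12}=\frac1{12}$. For $y\in U$,
\[
  \frac{P_\theta(y)}{P_v(y)}
  =\frac{P_\theta(k)}{P_v(k)}\,2^{(\theta-v)\cdot(y-k)}
  \ge\frac{P_\theta(k)}{P_v(k)}\,(12\rho)^{-\kappa}.
\]
Multiplying by $P_v(y)$ and summing over $U$ proves \eqref{eq:key}.

\emph{Nearby parameters.}
For $k\in Y_{w,a}$, \eqref{eq:I} allows us to choose $u$ with
$\ell_k(u)\ge\ell_k^*-1$ and $u_1=a\pm w$, on the side of $a$ opposite to
$\theta_1$. Then $\rho\le2$ and $\kappa=|\theta_1-a|/w$. Summing \eqref{eq:key}
over $j$ gives, for all $\theta$,
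\begin{equation}\label{eq:near}
  \Sigma_{w,a}(\theta)\le36\cdot24^{|\theta_1-a|/w}.
\end{equation}

\emph{Distant parameters.}
Suppose $\theta_1\ge a':=a+34w$; the case $\theta_1\le a-34w$ is symmetric.
For $k\in Y_{w,a}\cap S_{a',i}$, apply \eqref{eq:key} with $a'$ in place of $a$,
with $v=v_{a',i}$, and with $u$ a maximum point of $\ell_k$. By \eqref{eq:I},
$30w\le a'-u_1\le38w$. The first coordinate of $u+\frac15(v-u)$ is at least
$u_1+6w$, and so lies outside $I_k$. By concavity, $\ell_k(v)\le\ell_k^*-5$,
whence $12\rho<\frac12$. Also $\kappa\ge\kappa_0:=(\theta_1-a')/(38w)$.
Therefore every $k\in Y_{w,a}$ satisfies
\[
  P_\theta(k)\le12\cdot2^{-\kappa_0}\sum_iP_\theta(S_{a',i}^*)\,P_{v_{a',i}}(k).
\]
Substituting this into the definition of $\Sigma_{w,a}$ and applying
\eqref{eq:near} at the points $v_{a',i}$, we obtain
\[
  \Sigma_{w,a}(\theta)
  \le12\cdot2^{-\kappa_0}\sum_iP_\theta(S_{a',i}^*)\,\Sigma_{w,a}(v_{a',i})
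  \le36^2\cdot24^{34}\cdot2^{-\kappa_0}.
\]

Together with \eqref{eq:near} for $|\theta_1-a|\le34w$, this shows that
$\Sigma_{w,a}(\theta)\le C2^{-|\theta_1-a|/(38w)}$ for all $\theta$, with an
absolute constant $C$. For each $w$ the sum over $a\in w\Z$ is $O(1)$, and so
$\beta=O(\log n)$.
\qed

\subsection*{Proof of Theorem~\ref{thm:upper}(c) and the corollary}

Let $Q$ maximize $\prod_kQ(k)$ over $\CC$. It is positive, and differentiating
at $Q$ in the direction of $P_\theta$ gives $\sum_kP_\theta(k)/Q(k)\le N$.
Put $s(k)=\max_{P\in\CC}P(k)$. Collect all $k$ with $s(k)\le\sqrt N\,Q(k)$ into
one cell, with $q=Q$. Make each remaining $k$ a cell by itself, with
$q(k)=s(k)$. Then $\alpha\le1$ and
\[
  \beta\le\sqrt N+\sup_\theta\sum_k\frac{P_\theta(k)}{\sqrt N\,Q(k)}\le2\sqrt N.
\]

For the corollary, use the cells $t^{-1}(A)$ and the weights $q(t(x))/h(t(x))$.
Both norms of a function on $\Omega$ equal the corresponding norms of its
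averages over the sets $t^{-1}(k)$, so $\alpha$ and $\beta$ are unchanged.
For $d=1$, recall also that $\frac13\le P_{\theta_A}(A)\le1$.
\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:norms} we need lower bounds on $\alpha\beta$ that are valid
for all $\A$ and $q$. Put $H=2^{n-2}$. In each example we specify $h$ at the
nonzero values, assign strings to them in lexicographic order, and send the
remaining strings to 0. The nonzero values use at most $3H$ strings, so
$H\le h(0)\le4H$. Both arguments involve only functions supported on values with
$h=1$. They therefore apply without change to partitions of $\Omega$.

\emph{Part (a).}
Let $m\ge1$ be the largest integer with $2\cdot4^m\le n$. For $0\le r\le m$ and
$0\le i<2^r$ put
\[
  k_{r,i}=(2^{r+1}i,\,4^r),\qquad
  h(k_{r,i})=\begin{cases}1&\text{if }r<m,\\H2^{-i^2}&\text{if }r=m.\end{cases}
\]
We call the $k_{r,i}$ with $r<m$ \emph{nodes}. They form a binary tree, in which
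$k_{r,i}$ has level $r$ and parent $k_{r-1,\lfloor i/2\rfloor}$. For nodes put
$s(k_{r,i})=2^{i^2}/H$.

Given $\theta$, let $\mu(c)=2\theta_1c+\theta_2-c^2$ and
$z_{r,i}=2^{4^r\mu(i2^{-r})}$. Then $2^{\theta\cdot k_{r,i}}=2^{i^2}z_{r,i}$.
Thus $k_{m,i}$ contributes $Hz_{m,i}$ to $Z(\theta)$, and for nodes
\[
  P_\theta(k_{r,i})/s(k_{r,i})=z_{r,i}H/Z(\theta).
\]
As a function of $i$, $\log z_{r,i}$ has second difference $-2$. It therefore
drops by at least $j(j-1)$ at distance $j$ from a maximum point, and
$\sum_iz_{r,i}\le4\max_iz_{r,i}$. Moreover,
$z_{r,i}\le\max(1,z_{m,i2^{m-r}})\le Z(\theta)/H$. Hence
\begin{equation}\label{eq:level}
  \sum_iP_\theta(k_{r,i})/s(k_{r,i})\le4
  \qquad\text{for all $\theta$ and all $r<m$.}
\end{equation}

For $c\in2^{-m}\Z\cap[0,1)$, consider the branch
$\pi_c=\{k_{r,\lfloor2^rc\rfloor}:r<m\}$ and the parameter
$\theta_c=(c,-c^2)$. Here $\mu(c')=-(c'-c)^2$, so all $z_{r,i}\le1$, and
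$z_{r,i}\ge\frac12$ on $\pi_c$. Also
$Z(\theta_c)\le4H+4H+2^{m+4^{m-1}}\le9H$. Thus
\begin{equation}\label{eq:branch}
  P_{\theta_c}(k)\ge s(k)/18\qquad\text{for }k\in\pi_c.
\end{equation}

Take any $\A$ and $q$, and put $\omega=q/(4\alpha s)$ on the nodes. Apply
$\|f\|_q\le\alpha\|f\|$ to the function equal to $1/s$ on one level and to 0
elsewhere. By \eqref{eq:level}, the sum of $\omega$ over the nodes of one cell
and one level is at most 1. For a cell $A$ and $l\ge1$, let $A_l$ consist of its
nodes with $2^{-l}<\omega\le2^{1-l}$. Each level contains fewer than $2^l$ of
them.

Choose $c$ uniformly at random. Given the first node at which $\pi_c$ meets
$A_l$, each node $j$ levels further down is on $\pi_c$ with probability at most
$2^{-j}$. So the conditional mean of $|A_l\cap\pi_c|$ is at most $2^{l+1}$, and
\[
  \mathbb E|A\cap\pi_c|
  \le\mathbb E\sum_{l:\,A_l\cap\pi_c\ne\emptyset}2^{l+1}
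  \le8\,\mathbb E\max_{k\in A\cap\pi_c}\frac1{\omega(k)}.
\]
Summing over $A$ and using \eqref{eq:branch} and \eqref{eq:beta}, we get
$m\le8\cdot4\cdot18\,\alpha\beta$. Since $m\ge\frac12\log n-2$, part (a)
follows.

\emph{Part (b).}
Let $R\ge2$ be the largest integer with $2R\cdot16^R\le n$, and now put $m=2^R$.
Let $k_j=(1,j,j^2)$ for $1\le j\le m^2$, and set
\[
  h(k_j)=1,\qquad h(2k_j)=H/m^2,\qquad
  h\bigl(R(k_j+k_{j+1})\bigr)=H/m^2,
\]
the last for $j<m^2$. There are $N=3m^2$ values, which has order
$\sqrt{n/\log n}$.

Put $z_j=2^{\theta\cdot k_j}$ and $\zeta=Z(\theta)/H\ge1$, so that
$P_\theta(k_j)=z_j/(H\zeta)$. Comparing $Z(\theta)$ with its individual terms
gives $z_j^2\le m^2\zeta$ and $(z_jz_{j+1})^R\le4^R\zeta$. Hence
$z_j\le m\zeta$, and no two consecutive $z_j$ exceed $2\zeta$. Since $\log z_j$
is a polynomial in $j$ of degree at most 2, the set $\{j:z_j>2\zeta\}$ consists
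of at most two runs of consecutive integers. It therefore has at most two
elements, and
\begin{equation}\label{eq:small}
  \|1_S\|\le4m/H\qquad\text{for every set $S$ of at most $m$ points $k_j$.}
\end{equation}
Next fix $i$, choose $\theta$ with $\theta\cdot k_j=R-T(j-i)^2$ for all $j$, and
let $T\to\infty$. Then $z_i=m$, the other $z_j$ tend to 0, and
$Z(\theta)\to h(0)+m+H\le6H$. Thus $\|1_{\{k_i\}}\|\ge m/(6H)$, and so
$q(k_i)\ge m/(6H\beta)$.

If some cell contains $m$ of the points $k_j$, this and \eqref{eq:small} give
$m^2/(6H\beta)\le4\alpha m/H$, that is, $\alpha\beta\ge m/24$. Otherwise each
cell $A$ contains $n_A<m$ of them, and if $n_A>0$, \eqref{eq:small} shows that
one of these has $q\le4\alpha m/(Hn_A)$. Since $P_0(k_j)=1/(4H)$,
\eqref{eq:beta} gives
\[
  \beta\ge\sum_A\frac{n_A}{16\alpha m}=\frac m{16\alpha}.
\]
In both cases $\alpha\beta\ge m/24=\sqrt{N/3}/24$.
\qed

\subsection*{Proof of Theorem~\ref{thm:concave}}

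We construct a partition for which the weights $q(k)=1/|\A(k)|$ give
$\alpha,\beta\le2^{O(d)}$. Exhaustive search then finds one, and
Lemma~\ref{lem:norms} applies. Replace $V$ by the largest convex function not
exceeding $-\ln h$ on $Y$. It has the same values on $\Z^d$, is finite and
continuous on $\Pi$, and is infinite outside $\Pi$.

\emph{Symmetric neighbourhoods.}
For $x\in\Pi$ put
\[
  M_x=\{z:V(x+z)+V(x-z)-2V(x)\le d\}.
\]
This is a symmetric convex body in the linear space parallel to the smallest
face $F$ of $\Pi$ containing $x$. For a symmetric convex body $M$, write $\#M$
for the number of its integer points. A translate of $\frac12M$ has at most
$\#M$ integer points, since their differences lie in $M$. As $M$ can be covered
by $(1+4/\epsilon)^d$ translates of $\frac\epsilon2M$,
\begin{equation}\label{eq:count}
  \#M\le(1+4/\epsilon)^d\,\#(\epsilon M).
\end{equation}

If $y\in x+\frac12M_x$, then $\frac14M_x\subseteq M_y$. Indeed, after
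subtracting an affine function we have $V\ge V(x)=0$ on $F$, and so $V\le d$ on
$x+M_x$. Hence $V(y+z)+V(y-z)-2V(y)\le2d$ for $z\in\frac12M_x$, and halving $z$
at least halves the left-hand side. Applying this also with $x$ and $y$
exchanged, we obtain
\begin{equation}\label{eq:engulf}
  y\in x+\tfrac18M_x\quad\Longrightarrow\quad
  \tfrac14M_x\subseteq M_y\subseteq4M_x.
\end{equation}

\emph{The partition.}
Let $\epsilon=2^{-9}$. Choose a maximal set of \emph{centres} $c\in Y$ for which
the sets $c+\epsilon M_c$ are pairwise disjoint. For each $k\in Y$, the set
$k+\epsilon M_k$ meets some $c+\epsilon M_c$. Then $M_k\subseteq16M_c$ by
\eqref{eq:engulf}, and $k\in c+17\epsilon M_c$. We can therefore partition $Y$
into cells $A_c$ with
\[
  \Z^d\cap(c+\epsilon M_c)\subseteq A_c\subseteq c+\tfrac1{16}M_c.
\]
By \eqref{eq:count}, $\#M_c\le2^{O(d)}|A_c|$.

\emph{The bound on $\beta$.}
If $k\in A_c$ and $z$ is an integer point of $\frac1{16}M_c\subseteq M_k$, then
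\[
  P_\theta(k)\le e^{d/2}\sqrt{P_\theta(k+z)P_\theta(k-z)}
  \le e^{d/2}\,\frac{P_\theta(k+z)+P_\theta(k-z)}2.
\]
Summing over $z$ gives $|A_c|P_\theta(k)\le e^{d/2}P_\theta(c+\frac18M_c)$.
A point $y$ lies in at most $(4/\epsilon)^d$ of the sets $c+\frac18M_c$, because
by \eqref{eq:engulf} the corresponding sets $c+\frac\epsilon4M_y$ are disjoint
subsets of $y+M_y$. Hence $\beta\le e^{d/2}(4/\epsilon)^d$.

\emph{The bound on $\alpha$.}
Fix a centre $c$ and put $M=M_c$. It suffices to find $Q\in\CC$ with
$Q\ge2^{-O(d)}/\#M$ on $A_c$. Let $F$ be the smallest face containing $c$, let
$E$ be the parallel linear space, and let $p=\dim E$. If $p=0$, take the point
mass at $c$. Otherwise, as $c$ is in the relative interior of $F$, some
$\eta\in E$ minimizes $\int_Ee^{\eta\cdot z-V(c+z)}\,dz$. The function
\[
  f(z)=e^{\eta\cdot z-V(c+z)+V(c)},\qquad z\in E,
\]
is log-concave, has barycentre 0, and satisfies $f(0)=1$. Let $Q(c+z)$ be
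proportional to $f(z)$ for $z\in E\cap\Z^d$. This is one of the measures
$P_\theta(\cdot\mid F)$, and so $Q\in\CC$.

We use Fradelizi's inequality \cite[Theorem~4]{Fra}: an integrable log-concave
function on $\R^p$ with barycentre 0 is bounded by $e^p$ times its value at 0.
Thus $f\le e^d$. On $M$ we have $f(z)f(-z)\ge e^{-d}$, and hence $f\ge e^{-2d}$.
It remains to prove that $\sum_{z\in E\cap\Z^d}f(z)\le2^{O(d)}\#M$.

With integrals and volumes taken in $E$, we first check that
\begin{equation}\label{eq:MP}
  \int f\le2^{O(d)}\vol M.
\end{equation}
The convolution $g=f*f$ is log-concave with barycentre 0, so $g\le e^dg(0)$.
By convexity, $f(z)f(-z)\le e^{-jd}$ outside $jM$ for $j\ge1$, and therefore
$g(0)\le\vol M\sum_{j\ge0}(j+1)^de^{-jd}\le3\vol M$. On the other hand,
\begin{align*}
  2^p\sup g\int f
  &\ge\int g(y)f(y/2)\,dy
  =\iint f(u)f(v)f\Bigl(\frac{u+v}2\Bigr)\,du\,dv\\
  &\ge\Bigl(\int f^{3/2}\Bigr)^2\ge(2/3)^{2p}\Bigl(\int f\Bigr)^2,
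\end{align*}
where the last step uses $f(2z/3)^{3/2}\ge f(z)$. This proves \eqref{eq:MP}.

Finally, for $z\in E\cap\Z^d$ and $u\in\frac12M$,
\[
  f\Bigl(\frac{z+u}2\Bigr)\ge\sqrt{f(z)f(u)}\ge e^{-3d/2}f(z).
\]
Integrate over $u$ and sum over $z$. Each point of $E$ lies in at most $\#M$ of
the sets $z+\frac12M$, so
\[
  2^{-p}\vol M\sum_zf(z)\le e^{3d/2}\,2^p\,\#M\int f.
\]
Together with \eqref{eq:MP}, this is the required bound.
\qed

\begin{thebibliography}{99}
\bibitem{BGHRS}
L.~Bienvenu, P.~G\'acs, M.~Hoyrup, C.~Rojas, and A.~Shen.
Algorithmic tests and randomness with respect to a class of measures.
arXiv:1103.1529, 2011.
\bibitem{ELR}
G.~Ewald, D.~G.~Larman, and C.~A.~Rogers.
The directions of the line segments and of the $r$-dimensional balls on the
boundary of a convex body in Euclidean space.
\emph{Mathematika}, 17:1--20, 1970.
\bibitem{Fra}
M.~Fradelizi.
Sections of convex bodies through their centroid.
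\emph{Archiv der Mathematik}, 69:515--522, 1997.
\bibitem{GGG}
F.~Giuffrida, D.~Garlaschelli, and P.~Gr\"unwald.
Testing maximum entropy models with e-values.
arXiv:2509.01064, 2025.
\bibitem{K68}
A.~N.~Kolmogorov.
Logical basis for information theory and probability theory.
\emph{IEEE Transactions on Information Theory}, 14:662--664, 1968.
\bibitem{Levin}
L.~A.~Levin.
On the notion of a random sequence.
\emph{Soviet Mathematics Doklady}, 14:1413--1416, 1973.
\bibitem{Loz}
G.~Ya.~Lozanovskii.
On some Banach lattices.
\emph{Siberian Mathematical Journal}, 10:419--431, 1969.
\bibitem{ML}
P.~Martin-L\"of.
The definition of random sequences.
\emph{Information and Control}, 9:602--619, 1966.
\bibitem{MP}
V.~D.~Milman and A.~Pajor.
Entropy and asymptotic geometry of non-symmetric convex bodies.
\emph{Advances in Mathematics}, 152:314--335, 2000.
\bibitem{PK}
G.~Potapov and Y.~Kalnishkan.
E-variables and tests of randomness for distribution classes.
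arXiv:2603.02492, 2026.
\bibitem{SUV}
A.~Shen, V.~A.~Uspensky, and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.
\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, second edition, 1951.
\bibitem{V86}
V.~Vovk.
On the concept of Bernoulliness.
arXiv:1612.08859, 2016.
Original note: \emph{Russian Mathematical Surveys}, 41:247--248, 1986.
\bibitem{V97}
V.~Vovk.
Learning about the parameter of the Bernoulli model.
\emph{Journal of Computer and System Sciences}, 55:96--104, 1997.
\bibitem{V19}
V.~Vovk.
Non-algorithmic theory of randomness.
arXiv:1910.00585, 2019.
\bibitem{V25}
V.~Vovk.
Exchangeability and randomness for infinite and finite sequences.
arXiv:2512.22162, version of August 2026.
\bibitem{VGS}
V.~Vovk, A.~Gammerman, and C.~Saunders.
Machine-learning applications of algorithmic randomness.
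In \emph{Proceedings of the Sixteenth International Conference on Machine
Learning}, pages 444--453, 1999.
\bibitem{VV}
V.~Vovk and V.~V.~V'yugin.
On the empirical validity of the Bayesian method.
\emph{Journal of the Royal Statistical Society B}, 55:253--266, 1993.
\end{thebibliography}

\end{document}
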